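# Mean Imputation Is Computationally Optimal under MAR: The Exact Sample Exponent of Prediction with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean imputation followed by a flexible regression is consistent under any missingness mechanism. We ask whether a more elaborate pipeline can learn from fewer records. We study the Gaussian linear model with $d$ covariates missing at random (MAR), where each record shows at most $s$ covariates and their covariance has condition number at most $\kappa$. For sparse records, we prove that efficient learners reach excess risk $\varepsilon$ at sample size $d^{(1+o(1))\alpha}$ and no earlier, where
$$\alpha=\frac{\log(s/\varepsilon)}{4\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}.$$
Mean imputation followed by a convex polynomial regression attains this exponent. The lower bound is unconditional for statistical query algorithms, with inverse tolerance in place of sample size. For general algorithms it assumes that noisy $k$-XOR is hard. It holds for every $\kappa>1$, with a known mechanism, and even for reaching $R^2=0.01$ when the Bayes predictor has $R^2\ge0.99$. By contrast, at fixed accuracy, about $d^2$ records suffice if computation is unlimited or if data are missing completely at random.

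## 1 Introduction

Rubin (1976) classifies data as missing completely at random (MCAR), at random (MAR), or not at random (NMAR). For likelihood inference, the important boundary separates MAR from NMAR. For prediction with infinite data, neither boundary matters: imputing a constant for a continuous covariate and then running a universally consistent learner recovers the Bayes predictor (Josse et al., 2019; Bertsimas et al., 2021; see also Le Morvan et al., 2021). Bertsimas et al. explain that a conspicuous imputed value lets the learner recover the missingness pattern. They leave open how the mechanism affects learning in finite samples, and how complexity should then be divided between imputation and regression.

Existing finite-sample results do not settle these questions. Pattern-by-pattern regression can require exponentially many records (Le Morvan et al., 2020a; Ayme et al., 2022). The guarantees of Ayme et al. (2023) for zero imputation assume MCAR. Recent rates under general MAR are statistical and do not bound running time (Chérief-Abdellatif and Näf, 2026). The lower bounds of Verchand et al. (2026) and Caramanis et al. (2026) concern parameter estimation under NMAR contamination.

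We answer both questions for the Gaussian linear model, in the worst case and at the level of the exponent of $d$.

- Section 2 determines the sample size that efficient learners need under MAR, and shows that mean imputation attains it. No efficient procedure, whether based on EM, chained equations or neural networks, has a better leading exponent. We then compare MAR with MCAR and NMAR.
- Section 3 constructs the mechanism behind the lower bound. It reveals covariates one at a time, so that their correlations stay hidden from the learner yet still determine the correct prediction.
- Section 4 discusses the scope of the results.

**Notation.** We write $[n]=\{1,\dots,n\}$ and use natural logarithms. The set of observed covariates is $S$, and $\mathrm{TV}$ is total variation distance. A bar on a scalar denotes clipping to $[-A,A]$, where $A=\log^2d$. Limits are taken as $d\to\infty$. Constants $c,C$ may depend on the fixed parameters $\kappa,\delta,\varepsilon_0$.

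## 2 Sample Complexity of Prediction under MAR

### 2.1 Setting

The learner receives $n$ independent records $(S,X_S,Y)$. For $\kappa>1$, let $\mathcal P(d,s,\kappa)$ be the class of models with the following properties.

1. The vector $(X,Y)\in\mathbb R^{d+1}$ is centered Gaussian, with $\operatorname{Var}Y=1$. We write $\Sigma=\operatorname{Cov}X$ and $\mathbf c=\operatorname{Cov}(X,Y)$.
2. The mechanism is MAR: for every $S_0$, the probability $\mathbb P(S=S_0\mid X,Y)$ depends only on $X_{S_0}$.
3. Every pattern of positive probability satisfies $|S|\le s$ and $I\preceq\Sigma_{SS}\preceq\kappa I$.

The risk of a predictor is $\mathcal R(f)=\mathbb E(Y-f(S,X_S))^2$. It is minimized by
$$f^*=\theta_S^\top X_S,\qquad \theta_S=\Sigma_{SS}^{-1}\mathbf c_S .$$
Here $\|\theta_S\|\le1$, because $\theta_S^\top\Sigma_{SS}\theta_S\le\operatorname{Var}Y$. A learner *reaches accuracy $\varepsilon$* if, in every model of the class, its output satisfies $\mathcal R(\hat f)-\mathcal R(f^*)\le\varepsilon$ with probability at least $2/3$.

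Fix $\varepsilon_0\in(0,1)$. Throughout, we assume
$$\log s\ge(\log\log d)^3,\qquad s\le d,\qquad 1/d\le\varepsilon\le\varepsilon_0,$$
and we set
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \lambda=\frac1{\log(1/\rho)},\qquad \alpha=\frac\lambda4\log\frac s\varepsilon .$$
For large $\kappa$, $\lambda\sim\sqrt\kappa/2$.

We use two models of computation. A *statistical query* (SQ) algorithm (Kearns, 1998) adaptively submits functions of a record with values in $[-1,1]$. It receives their expectations up to an adversarial error $\tau$, called the tolerance. A *general* algorithm sees the records and may use real arithmetic and Gaussian sampling at unit cost. Its running time includes the evaluation of $\hat f$. Our lower bound for general algorithms relies on the following assumption.

**Assumption 1 (noisy $k$-XOR).** Draw $\xi$ uniformly from $\{\pm1\}^N$. An *equation* is a uniform $k$-subset $z\subset[N]$ together with the label $\chi_z(\xi)=\prod_{i\in z}\xi_i$, flipped independently with probability $\eta\le1/4$. Fix $\delta>0$, and let $N,k\to\infty$ with $k=o(\log N)$ and $\eta=N^{-o(1)}$. Given $N^{(1/2-\delta)k}$ equations, no algorithm running in time $N^{O(k)}$ distinguishes them with constant advantage from equations with uniform labels.

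The threshold $N^{k/2}$ is the usual conjectured one. Bangachev (2026) reviews the known algorithms, including those that exploit low noise.

### 2.2 The optimal exponent

Our pipeline imputes a fixed value $\mu_j$ in column $j$, for instance $\mu_j=\mathbb E[X_j\mid j\in S]$. From the imputed vector $x^\mu$, the regression forms
$$o_j=\mathbf 1\{x_j^\mu\ne\mu_j\},\qquad u_j=o_j\,\overline{x_j^\mu},\qquad \phi=(1,o,u)^{\otimes h}.$$
Almost surely, $o$ is the indicator of $S$. The predictor is $\phi^\top\hat\Theta\phi$, where
$$\hat\Theta\in\arg\min\Big\{\sum_{i=1}^n(\bar y_i-\phi_i^\top\Theta\phi_i)^2:\ \|\Theta\|_{\max}\le B\Big\}.\tag{1}$$
The max-norm $\|\Theta\|_{\max}$ is the least value of $\max_i\|a_i\|\max_j\|b_j\|$ over factorizations $\Theta_{ij}=a_i^\top b_j$. Problem (1) is a semidefinite program.

**Theorem 2.1 (mean imputation).** *For suitable $h$ and $B$, depending only on $d,s,\kappa,\varepsilon$, this pipeline reaches accuracy $\varepsilon$ on $\mathcal P(d,s,\kappa)$ with*
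$$n=(ds^8)^{(1+o(1))\alpha}$$
*records, in time polynomial in $n$. The same accuracy is reached with $\operatorname{poly}(n)$ statistical queries of tolerance $1/n$.*

**Theorem 2.2 (all efficient learners).** *Fix $\kappa>1$ and $\delta\in(0,1)$, and let $s\le\sqrt d$. The following hold for large $d$, even if the learner knows the mechanism.*

*(a) There is $c>0$ such that no SQ algorithm reaches accuracy $\varepsilon$ on $\mathcal P(d,s,\kappa)$ using at most $\exp(d^c)$ queries of tolerance $(d/s)^{-(1-\delta)\alpha}$.*

*(b) Suppose that $s/\varepsilon=d^{o(1)}$ and that Assumption 1 holds. No algorithm running in time $d^{O(\alpha)}$ reaches accuracy $\varepsilon$ from $d^{(1-\delta)\alpha}$ records.*

The proofs are in Appendices A–C. Since $\varepsilon$ may be arbitrarily close to $1$, the learner can miss almost all the variance of an almost perfectly predictable response.

**Corollary 2.3.** *If $s/\varepsilon=d^{o(1)}$, the exponent $\alpha$ is optimal up to a factor $1+o(1)$. This holds unconditionally for inverse SQ tolerance, and under Assumption 1 for the sample size of algorithms running in time $d^{O(\alpha)}$.*

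*If $s=d$ and $\varepsilon$ is fixed, the SQ complexity (number of queries plus inverse tolerance) is $d^{\Theta(\lambda\log d)}$, with absolute implied constants. Under Assumption 1, no algorithm then runs in time $d^{o(\log d)}$.*

*Proof.* The first claim combines the two theorems. For the others, note that the class grows with $s$. Apply (a) with $s=\lfloor\sqrt d\rfloor$, and apply (b) with $\log s/\log d$ tending to zero slowly enough. ∎

The closest predecessors of Theorem 2.1 expand a pattern-dependent inverse in a Neumann series. Hazan et al. (2015) obtain in this way a quasi-polynomial algorithm for low-rank data, and Le Morvan et al. (2020b) obtain the NeuMiss architecture. Neither gives a matching lower bound. We use their idea with two classical refinements. Chebyshev polynomials reduce the degree to about $2\alpha$. Unfolding the coefficient tensor into a matrix then halves the exponent, as is familiar from tensor completion (compare Barak and Moitra, 2016). Our main contribution is Theorem 2.2, which shows that no further saving is possible.

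### 2.3 Comparison with other mechanisms

The following elementary bounds, proved in Appendix D, identify the source of the difficulty.

**Proposition 2.4.** *Keep properties 1 and 3 of the model.*

*(a) Under MCAR, with any pattern distribution, a polynomial-time estimator has expected excess risk at most $16\kappa^3d^2/n$.*

*(b) Under MAR, exhaustive search reaches accuracy $\varepsilon$ from $d^2\varepsilon^{-2}\log^{O(1)}d$ records.*

*(c) Under NMAR, if $n\le\frac15\lfloor\frac12\binom{d-1}s\rfloor$, every learner has expected excess risk at least $0.4$ in some model.*

For small fixed $\varepsilon$ and $s=d^{o(1)}$, we obtain the following picture.

| Mechanism | Running time | Records needed |
|---|---|---|
| MCAR | polynomial | $O(d^2)$ |
| MAR | unlimited | at most $d^{2+o(1)}$ |
| MAR (Assumption 1) | polynomial in $n$ and $d$ | $d^{(1/4+o(1))\lambda\log s}$ |
| NMAR | unlimited | at least $d^{(1-o(1))s}$ |

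## 3 A Hard Missingness Mechanism

Consider a chain of latent Gaussian variables, with noisy measurements of $H_t-\xi_iH_{t-1}$ for secret signs $\xi_i$. If all measurements equal zero, they disclose nothing about the signs. They nevertheless correlate the two ends of the chain, with strength about $\rho^k$ and with sign equal to the product of the $k$ secret signs used.

A MAR mechanism cannot choose the values it reveals. It can, however, keep revealing covariates until their sufficient statistic is extremely close to zero. We use this to build many such chains, whose small effects add up to a large selection bias.

### 3.1 Covariates

Choose $\kappa'\in(1,\kappa)$ close enough to $\kappa$ that its parameters $\rho',\lambda'$ satisfy $(1-\delta/2)\lambda/\lambda'\le1-\delta/4$. Choose $\gamma>0$ with $\gamma^2<\kappa-\kappa'$ and $\gamma\le(1-\varepsilon_0)/7$. Set
$$w^2=\frac{\kappa'-1}4,\qquad N=\lfloor d/s\rfloor,\qquad k=\lfloor(2-\delta)\alpha\rfloor,\qquad L=\lceil\log^3d\rceil .$$
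Then $k\to\infty$ and $k=O(\log d)$. Three further integers $J,U,R$ are fixed in Appendix B, and $J$ is a constant.

For each $(r,j)\in[R]\times[J]$ there is a *pool* with layers $0,\dots,k$, each containing $U$ nodes. Node $v$ carries a latent variable $H_v$, and each $r$ carries a latent variable $E_r$. These variables and all noise terms below are independent standard normals. A key $\xi\in\{\pm1\}^N$ defines three kinds of covariates.

- **Links.** Let $v,v'$ lie in consecutive layers of a pool, and let $i\in[N]$. The link $(v,v',i)$ is a collection of covariates of the form $\omega(H_{v'}-\xi_iH_v)+\text{noise}$. One has weight $\omega=w$. For each $\ell\in[L]$, there are $1000L^2$ more, of weight $\omega_\ell=2^{-\ell}/(20L^2)$.
- **Anchors.** Each node $v$ of layer $0$ has a covariate $\gamma H_v+\text{noise}$.
- **Outputs.** For each $r$, and each choice of a last-layer node $v_j$ in every pool $(r,j)$, there is a covariate
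$$\frac\gamma{\sqrt J}\sum_{j=1}^JH_{v_j}+\sqrt{1-\gamma^2}\,E_r+\gamma\cdot\text{noise}.\tag{2}$$

The response is $Y=R^{-1/2}\sum_rE_r$. We pad the dimension to $d$ with independent standard normals that are never revealed. The model is nondegenerate, since $\Sigma\succeq\gamma^2I$.

### 3.2 Mechanism

To **probe** a link, keep the running sum $V=\sum\omega x$ over its revealed covariates. First reveal the covariate of weight $w$. Then, for $\ell=1,\dots,L$, reveal covariates of weight $\omega_\ell$ one at a time, until $V$ changes sign or they run out. The probe *succeeds* if $|V|\le2^{-L}$ at the end.

For each record, draw independent uniform $k$-subsets $z=(z_1,\dots,z_J)$ of $[N]$. Pool $(r,j)$ will join layers $t-1$ and $t$ only by links whose index $i$ is the $t$-th element of $z_j$. We **build** a path across an interval of layers recursively.

- For a single layer, return its next unused node.
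- Otherwise, split the interval as evenly as possible, build a path across each half, and probe the link joining the two paths. On success, return the joined path. On failure, abandon both paths and repeat.

This nested schedule is borrowed from quantum repeaters (Briegel et al., 1998). It avoids a cost exponential in $k$, which would spoil the exponent.

In each pool, build a path across all layers and reveal its anchor. If the anchor lies in $[1,1+1/L]$, the pool is *complete*. Otherwise, abandon the path and repeat. A pool that runs out of nodes stops and is incomplete.

Finally, for each $r$ whose $J$ pools are all complete, reveal the output $W_r$ attached to the ends of their final paths.

The procedure never uses $\xi$. For fixed $z$, if it reveals exactly $S$ on input $x$, then it does the same on every input that agrees with $x$ on $S$. It is therefore MAR, of the sequential type studied by Robins and Gill (1997).

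### 3.3 A record depends on the key only through a few parities

Let $P_{\xi,z}$ be the law of a record given $z$, and let $P_\xi$ be its average over $z$. For $b\in\{\pm1\}^J$, define a *reference model* by setting every $\xi_i=1$ and replacing $H_{v_j}$ with $b_jH_{v_j}$ in (2). Let $Q_{z,b}$ be the law of its records, and let $Q_0$ be the average over independent uniform $z$ and $b$.

**Proposition 3.1.** *One can choose $J,U,R$ so that the following hold for large $d$, with $\nu=\exp(-\Omega(\log^3d))$ and some number $\mathcal R_0$.*

*(i) Every key defines a model in $\mathcal P(d,s,\kappa)$.*

*(ii) If $b_j=\chi_{z_j}(\xi)$ for all $j$, then $\mathrm{TV}(P_{\xi,z},Q_{z,b})\le\nu$. The Bayes risk of $P_\xi$ is within $\nu$ of $\mathcal R_0$.*

*(iii) Under $Q_0$, every predictor has risk at least $\mathcal R_0+(1+\gamma)\varepsilon$.*

An accurate learner can therefore tell parities of the key from random signs. Under Assumption 1, this takes about $N^{k/2}\approx(d/s)^\alpha$ records.

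## 4 Discussion

**The role of MAR.** MAR makes the Bayes predictor depend on only $O(d^2)$ parameters, just as MCAR does. Under MCAR, pairwise moments estimate those parameters. Under MAR, selection can remove the relevant information from all moments that can be estimated cheaply. For efficient prediction, both boundaries in Rubin's classification matter.

**Imputation versus regression.** Under MAR, all the modeling effort can go into the regression without any loss in the leading exponent. Imputation only has to keep the pattern recoverable, which is the criterion that Bertsimas et al. found in the infinite-data limit.

**Limitations.** The results are asymptotic and worst-case, and they do not rank methods on a particular dataset. Optimality concerns mean imputation paired with (1), not with an arbitrary regressor. The leading constant is exact only when $s/\varepsilon=d^{o(1)}$. Finally, $\kappa$ controls the observed blocks, which are the matrices that enter the Bayes predictor. The full covariance in our construction has large eigenvalues, and we do not determine the complexity when the full matrix is well conditioned.

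## A Proof of Theorem 2.1

Let $h$ be the least integer with $4\rho^{4h}sA^2\le\varepsilon/8$, so that $h=(1+o(1))\alpha$. Set
$$K=2h,\qquad B=d(2\kappa)^K,\qquad \Gamma=(2d+1)^h,\qquad D=B(1+s+sA)^K,$$
and take $n=\lceil10^6D^4\Gamma/\varepsilon^2\rceil$. Since $h\to\infty$ and $A=s^{o(1)}$, we have $n=(ds^8)^{(1+o(1))\alpha}$. We ignore covariates that are never observed. The others have variance at most $\kappa$.

**Approximation.** With $T_K$ the Chebyshev polynomial, define $p$ of degree $K-1$ by
$$1-tp(t)=T_K\Big(\frac{\kappa+1-2t}{\kappa-1}\Big)\Big/T_K\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
The right side is at most $2\rho^K$ in absolute value on $[1,\kappa]$. It equals $\prod_i(1-t/t_i)$ with all $t_i\in[1,\kappa]$, so the coefficients of $p$ satisfy $\sum_\ell|p_\ell|\le2^K$.

Put $f_K=\mathbf c_S^\top p(\Sigma_{SS})u_S$. Since $\mathbf c_S=\Sigma_{SS}\theta_S$ and $\|\theta_S\|\le1$,
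$$|f_K-f^*|\le2\rho^KA\sqrt s+\|u_S-X_S\|.$$
The last term has second moment at most $\sum_j\mathbb E(|X_j|-A)_+^2=d^{-\omega(1)}$. Hence $\mathcal R(f_K)-\mathcal R(f^*)\le\varepsilon/3$.

**Feasibility.** Expanding gives
$$f_K=\sum_{\ell<K}p_\ell\sum_{i_0,\dots,i_\ell}\mathbf c_{i_0}\Sigma_{i_0i_1}\cdots\Sigma_{i_{\ell-1}i_\ell}\;o_{i_0}\cdots o_{i_{\ell-1}}u_{i_\ell}.$$
Assign the first $\min(h,\ell+1)$ variables of each monomial to the left copy of $\phi$, and the rest to the right copy, padding with the constant $1$. Once the last index on the left is fixed, the coefficient factors into a left part and a right part.

The $\ell$-th term is thus represented by a sum of at most $d$ rank-one matrices, with entries bounded by $|p_\ell|\kappa^K$. The max-norm of a rank-one matrix is its largest absolute entry. Therefore $f_K=\phi^\top\Theta\phi$ for some $\Theta$ with $\|\Theta\|_{\max}\le B$.

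**Estimation.** We have $\|\phi\|_1\le(1+s+sA)^h$, so feasible predictors are bounded by $D=\exp(O(\log^2d))$. Replacing $Y$ by $\bar Y$ therefore changes their risks by $o(\varepsilon)$, uniformly.

By Grothendieck's inequality, the unit max-norm ball lies in twice the convex hull of the rank-one sign matrices (Srebro and Shraibman, 2005). There are at most $4^\Gamma$ such matrices. Massart's finite-class bound then gives Rademacher complexity at most $4D\sqrt{\Gamma/n}$.

The loss is $4D$-Lipschitz. By symmetrization and contraction, the expected suboptimality of $\hat\Theta$ in the population version of (1) is at most $32D^2\sqrt{\Gamma/n}\le0.032\,\varepsilon$. By Markov's inequality, the suboptimality is at most $\varepsilon/10$ with probability at least $2/3$. Solving the program to within $\varepsilon/10$ in average loss takes polynomial time and keeps the total excess risk below $\varepsilon$.

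**Statistical queries.** We follow Feldman et al. (2017). The population gradient is the mean of a matrix whose entries have absolute sum at most $4D^2$. Pad this matrix to a vector whose length is a power of two. Query its inner product with each row of a Hadamard matrix, divided by $4D^2$. Inverting the transform recovers the gradient within $4D^2\tau$ in Euclidean norm.

The feasible set has diameter at most $2B\Gamma$. After $T$ steps, averaged projected gradient descent therefore has error $O(D^2B\Gamma(T^{-1/2}+\tau))$. This is $o(\varepsilon)$ for $\tau=1/n$ and $T=n^2$. ∎

## B Proof of Proposition 3.1

### B.1 Posterior distributions

Let $\mathcal T$ be the transcript consisting of $z$ and all revealed link and anchor values. Each of these covariates has the form $f_i^\top H+\text{noise}$. At any point of the procedure, sum over the covariates revealed so far to define
$$\Pi=I+\sum_if_if_i^\top,\qquad \mathbf h=\sum_ix_if_i .$$
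The choice of the next covariate depends only on $z$ and earlier values. The likelihood is therefore the usual Gaussian product, and
$$H\mid\text{past}\sim\mathcal N(\Pi^{-1}\mathbf h,\Pi^{-1}).\tag{3}$$
The noise terms of unrevealed covariates remain independent standard normals. Relative to the model in which all $f_i$ vanish, the transcript has density
$$(\det\Pi)^{-1/2}\exp\big(\tfrac12\mathbf h^\top\Pi^{-1}\mathbf h\big).\tag{4}$$

A probed link with direction $g=e_{v'}-\xi_ie_v$ adds $qgg^\top$ to $\Pi$ and $Vg$ to $\mathbf h$. Here $q$ is the sum of the squared weights revealed, so $w^2\le q\le w^2+L^{-2}$.

Abandoned nodes are never reused. This gives the following property.

> **(∗)** The probed links form vertex-disjoint paths. A path with a revealed anchor has no failed link. Every other path has at most one.

The posterior (3) factors over these paths.

### B.2 Most pools are complete

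**Lemma B.1.** *Given the past, each probe succeeds, and each anchor is accepted, with probability at least $\pi=c/L^2$.*

*Proof.* We start with a random walk $Z_t$ with standard normal steps and $Z_0=x>0$. Let $T$ be the first time it is nonpositive. The mean excess of a standard normal over a positive level is at most $1$, so $\mathbb E[|Z_T|;T\le m]\le1$. Optional stopping then gives $\mathbb E[Z_m;T>m]\le x+1$.

Both $Z_m^+$ and $\mathbf 1\{T>m\}$ increase with the steps. By Harris's inequality, $\mathbb E[Z_m;T>m]\ge\mathbb E[Z_m^+]\,\mathbb P(T>m)$. Hence
$$\mathbb P(T>m)\le(x+1)\sqrt{2\pi_0/m},\tag{5}$$
where $\pi_0=3.14\ldots$

Now let $G=H_{v'}-\xi_iH_v$ be the signal of the link, and first condition on $G=0$. With probability at least $c/L^2$, the first covariate leaves $|V|\le2\omega_1$. Condition on this event as well.

On the event that stages $1,\dots,\ell$ all end with a sign change, the unnormalized expectation of $|V|$ after stage $\ell$ is at most $\omega_\ell=2\omega_{\ell+1}$. By (5), the probability that some stage ends without a sign change is at most
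$$3L\sqrt{2\pi_0/(1000L^2)}<1/4 .$$
By Markov's inequality, the probability that all stages change sign and yet $|V|>2^{-L}$ is at most $1/20$. Removing the conditioning on the first covariate, success has probability at least $c/L^2$ when $G=0$.

For general $G$, the likelihood ratio of the probe relative to $G=0$ is $\exp(GV-G^2q/2)$. On success, this is bounded below by a positive constant whenever $|G|\le3$. The two paths being joined contain only successful links, so their part of $\mathbf h$ has norm at most $2\sqrt k\,2^{-L}$. By (3), $G$ has conditional mean $o(1)$ and variance at most $2$. Thus $|G|\le3$ with probability at least $1/2$.

For the same reason, an anchor is conditionally normal with mean $o(1)$ and variance in $[1,2]$. It is accepted with probability at least $c/L$. ∎

Counting the anchor step, there are at most $\ell_0=\lceil\log_2(k+1)\rceil+1$ nested loops. Each call to a loop makes at most $1/\pi$ attempts in conditional expectation. Each layer therefore receives at most $\pi^{-\ell_0}$ requests for a node, in expectation. Set
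$$U=\lceil(k+1)L\pi^{-\ell_0}\rceil=\exp\big(O((\log\log d)^2)\big)=s^{o(1)}.$$
By Markov's inequality, each pool is incomplete with probability at most $1/L$.

### B.3 Proof of (iii)

We work in the reference model, where the law of $\mathcal T$ does not depend on $b$.

**Signal along a path.** On the final path of a complete pool,
$$\Pi=I+\gamma^2e_0e_0^\top+\sum_{t=1}^kq_t(e_t-e_{t-1})(e_t-e_{t-1})^\top,\qquad \mathbf h=\gamma xe_0+O(\sqrt k\,2^{-L}),$$
with $x\in[1,1+1/L]$. Since $\Pi$ is tridiagonal, $(\Pi^{-1})_{k0}=\prod_tq_t/\det\Pi$. Let $\Pi_0$ be the same matrix with all $q_t=w^2$, and put $a=\gamma(\Pi_0^{-1})_{k0}$.

We have $\Pi_0\preceq(1+\gamma^2)\Pi_1$, where $\Pi_1$ is tridiagonal with diagonal $1+2w^2=w^2(\rho'+1/\rho')$ and off-diagonal $-w^2$. The three-term recurrence gives
$$\det\Pi_1=w^{2(k+1)}\,\frac{\rho'^{-(k+2)}-\rho'^{\,k+2}}{\rho'^{-1}-\rho'} .$$
More precisely, $\Pi_0\preceq\Pi_1+\gamma^2e_0e_0^\top$ and $\Pi_1\succeq I$. The matrix determinant lemma therefore yields $\det\Pi_0\le(1+\gamma^2)\det\Pi_1$. It follows that
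$$c\rho'^{\,k}\le a\le\gamma.\tag{6}$$

Moreover, $\Pi_0\preceq\Pi\preceq(1+4L^{-2})\Pi_0$ and $k=o(L)$. The posterior mean $a_{rj}$ of the last node of the path thus satisfies $a_{rj}=(1+o(1))a$, uniformly over transcripts.

**Law of the outputs.** Index vectors by the values of $r$ whose pools are all complete. Define
$$\mathbf e=R^{-1/2}\mathbf 1,\qquad \mathbf u_j=\frac\gamma{\sqrt J}(a_{rj})_r,\qquad \Lambda=\gamma a\sqrt R .$$
Then $\|\mathbf e\|\le1$ and $\mathbb E\|\mathbf e\|^2\ge1-J/L$. Entrywise, $\mathbf u_j=(1+o(1))\Lambda\mathbf e/\sqrt J$. We will choose $R$ so that $\Lambda\le2/\gamma$, which gives $\sum_j\|\mathbf u_j\|^2\le5/\gamma^2$.

Given $(\mathcal T,b)$, the covariance $\mathbf D$ of $W$ is diagonal, has entries in $[1,1+\gamma^2]$, and does not depend on $b$. The response is still standard normal, and
$$W=\sum_jb_j\mathbf u_j+\sqrt{1-\gamma^2}\,Y\mathbf e+\mathcal N(0,\mathbf C),\qquad \mathbf C=\mathbf D-(1-\gamma^2)\mathbf e\mathbf e^\top\succeq\gamma^2I,\tag{7}$$
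where the last term is independent of $Y$.

The best predictor that knows $b$ is $\vartheta^\top(W-\sum_jb_j\mathbf u_j)$, with $\vartheta=\sqrt{1-\gamma^2}\,\mathbf D^{-1}\mathbf e$. We define $\mathcal R_0$ as its risk:
$$\mathcal R_0=\mathbb E\big[1-(1-\gamma^2)\mathbf e^\top\mathbf D^{-1}\mathbf e\big]\le2\gamma^2+J/L\le3\gamma.\tag{8}$$
Let $\mathcal R_1$ be the least risk under $Q_0$ of a function of $(\mathcal T,W)$. We bound it in two ways.

**Large signal.** Suppose that $\Lambda\ge1/\gamma$. Modify (7) by replacing $\sum_jb_j\mathbf u_j$ with $\Lambda Z\mathbf e$, where $Z$ is an independent standard normal. Given $\mathcal T$, the modified model is Gaussian, and $W$ explains at most
$$\mathbf e^\top(I+\Lambda^2\mathbf e\mathbf e^\top)^{-1}\mathbf e\le\Lambda^{-2}\le\gamma^2$$
of the variance of $Y$.

Choose a constant $A_0$ with $\mathbb E(|Y|-A_0)_+^2\le\gamma^2$. Clip both the response and the prediction at $A_0$, which can only decrease the loss. By the triangle inequality, the expected clipped loss in the modified model is at least $(\sqrt{1-\gamma^2}-\gamma)^2\ge1-2\gamma$.

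Let $\Delta_J$ be the Wasserstein-1 distance between $J^{-1/2}\sum_jb_j$ and $Z$. Since $\mathbf C\succeq\gamma^2I$ and $\Lambda\le2/\gamma$, the modification changes the law by at most $\gamma^{-2}\Delta_J+o(1)$ in total variation. By the central limit theorem, we can fix $J$ so that $4A_0^2\gamma^{-2}\Delta_J<\gamma/2$. Then $\mathcal R_1\ge1-3\gamma$, and
$$\mathcal R_1-\mathcal R_0\ge1-6\gamma\ge\varepsilon_0+\gamma.\tag{9}$$

**Any signal.** By orthogonality, and then by conditioning further on $b_2,\dots,b_J$,
$$\mathcal R_1-\mathcal R_0\ge\mathbb E\big[(\vartheta^\top\mathbf u_1)^2\operatorname{Var}(b_1\mid\mathcal T,W,b_2,\dots,b_J)\big].$$
The sign $b_1$ is seen through Gaussian noise, with signal-to-noise ratio $\mathbf u_1^\top\mathbf D^{-1}\mathbf u_1\le5/\gamma^2$. Given $\mathcal T$, its expected conditional variance is therefore at least a positive constant. Also, $\vartheta^\top\mathbf u_1\ge c\Lambda\|\mathbf e\|^2$. Hence
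$$\mathcal R_1-\mathcal R_0\ge c_0\Lambda^2,\tag{10}$$
where $c_0>0$ depends only on $\gamma$ and $J$.

**Choice of $R$.** Set
$$\Lambda_0=\min\{1/\gamma,\sqrt{2\varepsilon/c_0}\},\qquad R=\lceil\Lambda_0^2/(\gamma a)^2\rceil .$$
Then $\Lambda_0\le\Lambda\le2/\gamma$. Either (9) or (10) gives $\mathcal R_1-\mathcal R_0\ge(1+\gamma)\varepsilon$.

### B.4 Proof of (i)

The choice of $\kappa'$ and $k$ gives $\rho'^{-2k}\le(s/\varepsilon)^{1-\delta/4}$. By (6),
$$R\le1+C\varepsilon\rho'^{-2k}\le C's^{1-\delta/4}.$$
The mechanism reveals $O(RJkUL^3)$ covariates. Before padding, the model has $O(R(JkU^2NL^3+U^J))$ covariates. Since $k,U,L=s^{o(1)}$, these numbers are at most $s$ and $Ns\le d$, respectively.

At most one output is revealed for each $r$. Thus $\Sigma_{SS}=I+FF^\top$, where the rows of $F$ are the loadings of the revealed covariates on $H$. By (∗), the links contribute at most $4(w^2+L^{-2})$ to $\|F^\top F\|$. The loadings of anchors and outputs have disjoint supports and norm $\gamma$. Therefore
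$$I\preceq\Sigma_{SS}\preceq(\kappa'+4L^{-2}+\gamma^2)I\preceq\kappa I .$$

### B.5 Proof of (ii)

Fix $z$ and a transcript. Write $(\Pi_\xi,\mathbf h_\xi)$ and $(\Pi_+,\mathbf h_+)$ for the quantities of Section B.1 in the keyed and reference models.

Choose a diagonal sign matrix $\Omega$ with $\Omega_{v'}=\xi_i\Omega_v$ on every probed link $(v,v',i)$. By (∗), this is possible and leaves one free sign per path. On a path with a revealed anchor, take $\Omega=1$ at the anchored node. On a path with a failed link $(v,v',i)$, take $\Omega_{v'}=1$. At the last node of a complete pool $(r,j)$, the sign is then $\chi_{z_j}(\xi)=b_j$.

For every probed link, $\Omega(e_{v'}-\xi_ie_v)=\Omega_{v'}(e_{v'}-e_v)$. Hence $\Omega\Pi_\xi\Omega=\Pi_+$. Anchors and failed links contribute equally to $\Omega\mathbf h_\xi$ and $\mathbf h_+$. Only successful links contribute differently, so
$$\|\Omega\mathbf h_\xi-\mathbf h_+\|\le\Delta:=3d\,2^{-L}.$$

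By Section B.4, both $\mathbf h_\xi$ and $\mathbf h_+$ have norm at most $\sqrt\kappa\|x_S\|$. By (4), the log-likelihood ratio of the transcript is at most $\Delta\sqrt\kappa\|x_S\|$ in absolute value. Since $\mathbb E\|X_S\|\le\sqrt{\kappa d}$, the two transcript laws are within $\Delta\kappa\sqrt d$ in total variation.

Given the transcript, (3) shows that $\Omega H$ in the keyed model and $H$ in the reference model have the same covariance. Their means differ by at most $\Delta$. The two conditional laws of $(W,Y)$ therefore have the same covariance, and the means of $W$ differ by at most $\gamma\Delta$. Since $\mathbf C\succeq\gamma^2I$, these laws are within $\Delta$ in total variation.

This proves the first claim, with $\nu=\Delta(1+\kappa\sqrt d)$. For the second, note that under MAR the Bayes predictor is unchanged if $z$ is disclosed. The conditional variance of $Y$ given $(\mathcal T,W)$ is the integrand of (8) in both models, and it lies in $[0,1]$. ∎

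## C Proof of Theorem 2.2

We use the bounded loss $\bar\ell(f)=(\bar Y-\bar f)^2\le4A^2$. By Gaussian tails,
$$\mathbb E\bar\ell(f)\le\mathcal R(f),\qquad \mathcal R(\bar f)\le\mathbb E\bar\ell(f)+d^{-\omega(1)}.\tag{11}$$
Proposition 3.1(iii) then gives, for every $f$,
$$\mathbb E_{Q_0}\bar\ell(f)\ge\mathcal R_0+(1+\gamma-o(1))\varepsilon.\tag{12}$$

### C.1 Statistical queries

This step follows the argument for planted constraint satisfaction in Feldman et al. (2015). Let $\tau=(d/s)^{-(1-\delta)\alpha}$, and note that $\nu=o(\tau)$ and $\tau=d^{-\omega(1)}$.

For a query $\psi$, expand
$$\mathbb E_{Q_{z,b}}\psi=\sum_{T\subseteq[J]}\hat\psi_T(z)\prod_{j\in T}b_j,\qquad |\hat\psi_T|\le1 .$$
Let $z_T$ be the symmetric difference of the sets $z_j$ with $j\in T$. By Proposition 3.1(ii), $\mathbb E_{P_\xi}\psi-\mathbb E_{Q_0}\psi$ is within $2\nu$ of
$$\Psi(\xi)=\sum_{T\ne\emptyset}\mathbb E_z\big[\hat\psi_T(z)\chi_{z_T}(\xi)\big].$$
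This is a polynomial in $\xi$ of degree at most $Jk$. For $T\neq\emptyset$, each value of $z_T$ has probability at most $\binom Nk^{-1}$. For uniform $\xi$, Parseval's identity gives $\|\Psi\|_2\le2^J(k/N)^{k/2}$.

Bonami's inequality states that $\|\Psi\|_t\le t^{Jk/2}\|\Psi\|_2$ for $t\ge2$. Take $t=2d^c$ with $c=\delta/(16J)$, so that $t^Jk\le N^{\delta/4}$. By Markov's inequality, with probability at least $1-e^{-t}$,
$$|\Psi(\xi)|\le e\,2^JN^{-(1-\delta/4)k/2}\le\tau/2 .$$

Fix the algorithm's randomness and answer each query by its expectation under $Q_0$. The queries and the output $f$ then do not depend on $\xi$. Append the query $\bar\ell(f)/(4A^2)$. By a union bound, all answers are valid for a fraction $1-o(1)$ of the keys.

For these keys, (11), (12) and Proposition 3.1(ii) show that $f$ has excess risk at least $(1+\gamma-o(1))\varepsilon>\varepsilon$. Averaging over the algorithm's randomness gives a key on which it fails with probability $1-o(1)$. ∎

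### C.2 General algorithms

We turn XOR equations into records and then test the learned predictor on fresh records, as is usual in hardness proofs for improper learning (for example, Daniely and Vardi, 2021).

**From flipped labels to Gaussian noise.** We use a rejection kernel in the style of Brennan et al. (2018). Let $\sigma^2=\gamma^4/5$, and let $p_b$ be the density of $\mathcal N(b,\sigma^2)$. Given a label $b'$, draw $g$ from the density proportional to
$$[(1-\eta)p_{b'}-\eta p_{-b'}]_+$$
by rejection from $p_{b'}$. The normalizing constant is $1-2\eta+\beta$, where
$$0\le\beta\le\mathbb P\Big(\mathcal N(-1,\sigma^2)\le-\frac{\sigma^2}2\log\frac{1-\eta}\eta\Big).$$
Suppose that $b'$ is $b$ flipped with probability $\eta$. Dropping the positive parts shows that the density of $g$ is at least $(1-2\eta)p_b/(1-2\eta+\beta)$. It is therefore within $2\beta$ of $p_b$ in total variation.

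Take $\eta=\exp(-C\sqrt{k\log N})$ with $C$ large enough that $\beta\le N^{-2k}$. Since $s/\varepsilon=d^{o(1)}$, we have $k=o(\log N)$, and so $\eta=N^{-o(1)}$.

**From equations to a record.** Take $J$ equations with supports $z_1,\dots,z_J$, and convert their labels into $g_1,\dots,g_J$. Simulate the reference transcript, which requires only $z$. Compute $\mathbf u_j$, $\mathbf e$ and $\mathbf C$, draw $Y\sim\mathcal N(0,1)$, and set
$$W=\sum_jg_j\mathbf u_j+\sqrt{1-\gamma^2}\,Y\mathbf e+\mathcal N\Big(0,\ \mathbf C-\sigma^2\sum_j\mathbf u_j\mathbf u_j^\top\Big).$$
The covariance is positive semidefinite, because $\sigma^2\sum_j\|\mathbf u_j\|^2\le\gamma^2$. If the $g_j$ are independent $\mathcal N(b_j,\sigma^2)$ variables, this is exactly (7).

Planted equations thus yield a record within $2J\beta+\nu$ of $P_\xi$. Uniform labels can be viewed as flipped uniform signs, so they yield a record within $2J\beta$ of $Q_0$.

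**The test.** Suppose that a learner contradicts (b), using $n\le d^{(1-\delta)\alpha}$ records. Generate $n$ training records and $N^5$ validation records. Since $d=N^{1+o(1)}$, this uses
$$J(n+N^5)\le N^{(1/2-\delta/5)k}$$
equations, and the total simulation error is $o(1)$. Run the learner for its allotted time, using the zero predictor if it fails to answer.

By Hoeffding's inequality, the validation set estimates $\mathbb E\bar\ell(\hat f)$ within $o(\varepsilon)$ with probability $1-o(1)$. Likewise, $N^5$ simulated transcripts estimate $\mathcal R_0$ through (8). Declare the equations planted if the difference between the two estimates is below $(1+\gamma/2)\varepsilon$.

For planted equations, this happens with probability at least $2/3-o(1)$. For uniform labels, it happens with probability $o(1)$, by (12). The running time is $d^{O(\alpha)}=N^{O(k)}$, which contradicts Assumption 1. ∎

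## D Proof of Proposition 2.4

**(a)** Estimate $\Sigma_{ij}$ by the average of $X_iX_j$ over the $n_{ij}$ records that contain both covariates, and by zero if there are none. Estimate $\mathbf c$ in the same way. Under MCAR, the conditional mean squared error of $\hat\Sigma_{ij}$ is at most $4\kappa^2/(n_{ij}+1)$. Also,
$$\mathbb E\frac1{n_{ij}+1}\le\frac1{n\,\mathbb P(i,j\in S)} .$$
For an independent test pattern $S$, this gives
$$\mathbb E\|\hat\Sigma_{SS}-\Sigma_{SS}\|_F^2\le\frac{4\kappa^2d^2}n,\qquad \mathbb E\|\hat{\mathbf c}_S-\mathbf c_S\|^2\le\frac{4\kappa d}n .$$
Let $\tilde\Sigma$ be the Frobenius projection of $\hat\Sigma_{SS}$ onto $\{M:M\succeq I\}$, and set $\hat\theta=\tilde\Sigma^{-1}\hat{\mathbf c}_S$. Then
$$\|\hat\theta-\theta_S\|\le\|\hat{\mathbf c}_S-\mathbf c_S\|+\|\hat\Sigma_{SS}-\Sigma_{SS}\|_F .$$
Under MCAR, the expected excess risk is at most $\kappa\,\mathbb E\|\hat\theta-\theta_S\|^2\le16\kappa^3d^2/n$.

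**(b)** Consider all pairs $(\Sigma',\mathbf c')$ with entries on a grid of mesh $d^{-3}$ in $[-\kappa,\kappa]$. Each defines the predictor $\mathbf c_S'^\top(\Sigma'_{SS})^+x_S$, and there are $\exp(O(d^2\log d))$ of them. Rounding the true parameters changes every $\theta_S$ by $O(d^{-2})$, so one candidate has excess risk $O(d^{-3})$. Minimize the empirical loss $\bar\ell$ over the candidates and clip the result. Hoeffding's inequality, a union bound and (11) give the claim.

**(c)** Let $X\sim\mathcal N(0,I_d)$ and $Y=X_1$. Form $m=\lfloor\frac12\binom{d-1}s\rfloor$ disjoint pairs of $s$-subsets of $\{2,\dots,d\}$, and order each pair at random. The mechanism picks a uniform pair. It reveals the first subset if $X_1>0$, and the second otherwise.

The Bayes predictor knows the sign of $Y$, so its risk is $1-(\mathbb E|Y|)^2<0.37$. If the test pair did not occur in training, then, averaged over the orderings, $Y$ is independent of everything the learner sees. The learner's expected risk is therefore at least $1-n/m\ge0.8$. ∎
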